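# Convexity and Weak Lower Semicontinuity of the Proximal Residual under Changes of Inner Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive methods for the proximal split feasibility problem are driven by the residual $\frac12\|x-\operatorname{prox}_{\lambda f}x\|^2$ of a proper lower semicontinuous convex function $f$ on a real Hilbert space. We ask for which $f$ this residual is convex, or weakly sequentially lower semicontinuous, in every equivalent inner product, and we give a necessary and sufficient condition for each property. Among functions that attain their minimum, the first holds for exactly three families: indicator functions, certain functions of one linear form, and certain functions of a quadratic form, such as $1-\sqrt{1-\|x\|^2}$. For finite functions of subquadratic growth, the second holds exactly when $f$ is weakly sequentially continuous. In a single inner product there is no such rigidity: every closed subset of $(0,\infty)$ is the set of parameters $\lambda$ at which some smooth strongly convex function on the plane has a convex residual.

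**Keywords.** Proximal split feasibility problem; Proximal residual; Weak lower semicontinuity; Variable metric; Hilbert space

**MSC.** 47H05; 49J45; 52A41; 90C25

## 1. Introduction

Write $\Gamma_0(H)$ for the proper lower semicontinuous convex functions on a real Hilbert space $H$. Given $f\in\Gamma_0(H_1)$, $g\in\Gamma_0(H_2)$ and a bounded linear operator $A:H_1\to H_2$, the consistent *Proximal Split Feasibility Problem* asks for a point

$$x^*\in\arg\min f\quad\text{with}\quad Ax^*\in\arg\min g. \tag{1.1}$$

For $\lambda>0$, the violation of these two requirements is measured by the residuals

$$l(x)=\tfrac12\|(I-\operatorname{prox}_{\lambda f})x\|^2,\qquad h(x)=\tfrac12\|(I-\operatorname{prox}_{\lambda g})Ax\|^2. \tag{1.2}$$

When $f$ and $g$ are indicator functions, (1.1) is the split feasibility problem. The residuals are then halves of squared distances, so they are convex and therefore weakly lower semicontinuous. This is the setting of the self-adaptive step size of López et al. [9].

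Moudafi and Thakur [11] used (1.2) to carry that step size over to general $f$ and $g$, and Shehu and Iyiola [13] added inertia. To obtain strong convergence, Mamat, Suparatulatorn and Cholamjiak [10] considered the scheme

$$\begin{cases} y_n=x_n+\beta_n(x_n-x_{n-1}),\\[2pt] z_n=y_n-\rho_n\dfrac{h(y_n)+l(y_n)}{\|D(y_n)\|^2}\,D(y_n),\\[6pt] x_{n+1}=\alpha_nu+(1-\alpha_n)z_n,\end{cases} \tag{1.3}$$

where $D=A^*(I-\operatorname{prox}_{\lambda g})A+(I-\operatorname{prox}_{\lambda f})$.

**Remark 1.1.** The proof in [10] applies lower semicontinuity of $h$ and $l$ along a weakly convergent sequence. This property fails already for the $L^1$ norm on $L^2(0,1)$ (Example 4.1). That step is easily repaired, because the residuals there tend to zero and the demiclosedness principle applies. It does raise the question of which functions have residuals with the two properties of a squared distance named above.

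The solutions of (1.1) do not depend on $\lambda$ or on the inner products. They are also unchanged if $(g,A)$ is replaced by $(g\circ B,B^{-1}A)$ with $B$ bounded and invertible. For the residual, each of these changes amounts to a change of inner product. We therefore look for the functions whose residual is convex, or weakly lower semicontinuous, in *every* equivalent inner product. Indicator functions and convex quadratics are the evident examples.

The closest earlier work concerns a fixed inner product. Zarantonello [15] characterized projections $P$ by the identity $I-P=\nabla\frac12\|I-P\|^2$. Boulmezaoud, Cieutat and Daniilidis [5] proved that a $C^2$ function that is bounded below is convex if $\|\nabla f\|^2$ is convex. Their argument uses second-order evolution equations of the kind studied by Brezis [6]. Vilches [14] showed that the norm of the proximal mapping determines the function up to a constant. To our knowledge, the question posed here has not been considered.

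In this paper we give a criterion for each property, valid for all $f\in\Gamma_0(H)$ (Theorems 3.1 and 3.3). From the first we obtain a complete list of the functions that attain their minimum and have only convex residuals (Theorem 3.2). No smoothness or interiority is assumed, and the list is longer than the evident one. From the second we obtain complete answers for functions of subquadratic growth and for integral functionals (Theorem 3.4). Theorem 3.5 shows that in one inner product the set of good parameters $\lambda$ can be any closed set. Section 4 contains examples.

## 2. Preliminaries and Lemmas

Throughout, $f\in\Gamma_0(H)$. Weak continuity and weak lower semicontinuity are meant sequentially.

Let $\mathcal P$ be the set of bounded, self-adjoint, positive, invertible operators on $H$, and put $\|\xi\|_M^2=\langle M\xi,\xi\rangle$ for $M\in\mathcal P$. Every $y\in H$ has a unique decomposition $y=x+M\xi$ with $\xi\in\partial f(x)$. Here $x$ is the proximal point of $y$ in the inner product $\langle M^{-1}\cdot,\cdot\rangle$, and the corresponding residual is the continuous function

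$$l_M(y)=\tfrac12\|y-x\|_{M^{-1}}^2=\tfrac12\|\xi\|_M^2. \tag{2.1}$$

The function $l$ of (1.2) is $\lambda l_{\lambda I}$, and its analogue for $f\circ B$ is $\lambda\,l_{\lambda BB^*}\circ B$.

We write $v\otimes v$ for the operator $\xi\mapsto\langle v,\xi\rangle v$. The *slope of $f$ along $v$* at $x\in\operatorname{dom}f$ is

$$s_v(x)=\sup_{t\ne0}\frac{(f(x)-f(x+tv))_+}{|t|}\in[0,+\infty]. \tag{2.2}$$

It vanishes exactly when $x$ minimizes $f$ on $x+\mathbb Rv$. We have $s_v(x)\le|\langle\xi,v\rangle|$ for $\xi\in\partial f(x)$, with equality if $f$ is differentiable at $x$.

A *profile* is a continuous, concave, nonincreasing function $k:[0,R)\to(0,\infty)$, where $0<R\le\infty$. It defines

$$\varphi_k(r)=\int_0^r\frac{t\,dt}{\sqrt{k(t)}}\quad\text{for finite } r\in[0,R],\qquad \varphi_k(r)=+\infty\quad\text{otherwise}. \tag{2.3}$$

This function is convex, lower semicontinuous and strictly increasing on its domain. If $R=\infty$, then $k$ is constant and $\varphi_k$ is a multiple of $r^2$. If $R<\infty$, we define $k(R)$ by continuity.

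A *closed quadratic form* is a lower semicontinuous function $q:H\to[0,+\infty]$ whose domain is a linear subspace, not necessarily closed, on which $q(x)=q(x,x)$ for a symmetric bilinear form $q(\cdot,\cdot)$.

**Lemma 2.1** ([2, 12]). *The following hold.*

(i) *$f$ has a continuous affine minorant. The operator $\partial f$ is maximal monotone, and its graph is sequentially closed for strong convergence of points and weak convergence of subgradients. If $\sigma$ is finite, convex and continuous, then $\partial(f+\sigma)=\partial f+\partial\sigma$.*

(ii) *If $f$ is bounded above on a line, it is invariant under translations parallel to that line.*

(iii) *If $j\in\Gamma_0(\mathbb R)$ and $j(0)<\infty$, then*
$$\lim_{\mu\downarrow0}\frac{|\operatorname{prox}_{\mu j}(0)|}{\mu}=\operatorname{dist}(0,\partial j(0))=\sup_{t\neq0}\frac{(j(0)-j(t))_+}{|t|}.$$

(iv) *Let $\dim H<\infty$. At an interior point $x$ of $\operatorname{dom}f$, the set $\partial f(x)$ is the closed convex hull of the limits of gradients at points tending to $x$. If $\arg\min f$ is nonempty and bounded, all sublevel sets of $f$ are compact.*

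(v) *For $j\in\Gamma_0(\mathbb R^d)$, the functional $I_j(u)=\int_0^1j(u(t))\,dt$ belongs to $\Gamma_0(L^2((0,1);\mathbb R^d))$. Its subdifferential and proximal mappings act pointwise almost everywhere.*

**Lemma 2.2.** *Let $\xi,w\in H$ and suppose that $\eta=a\xi+bw\in\partial f(x)$, where $a^2+b^2\le1$. Then, for every $M\in\mathcal P$,*
$$2\,l_M(x+M\xi)\le\|\xi\|_M^2+\|w\|_M^2 .$$

*Proof.* Write $x+M\xi=z+M\zeta$ with $\zeta\in\partial f(z)$. Monotonicity gives $\langle\zeta-\eta,M(\xi-\zeta)\rangle\ge0$, which is the same as $\|2\zeta-\xi-\eta\|_M\le\|\xi-\eta\|_M$. Hence
$$2\|\zeta\|_M\le\|\xi+\eta\|_M+\|\xi-\eta\|_M .$$
If $|a|=1$, the right side equals $2\|\xi\|_M$ and we are done. Otherwise the Cauchy–Schwarz inequality gives
$$4\|\zeta\|_M^2\le2\left(\frac{\|\xi+\eta\|_M^2}{1+a}+\frac{\|\xi-\eta\|_M^2}{1-a}\right)=4\|\xi\|_M^2+\frac{4b^2}{1-a^2}\|w\|_M^2 ,$$
and $b^2\le1-a^2$. □

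**Lemma 2.3.** *For $y\in\operatorname{dom}f$ and $v\in H$,*
$$s_v(y)^2=\lim_{\mu\downarrow0}\ \lim_{\varepsilon\downarrow0}\ \frac2\mu\,l_{\mu v\otimes v+\varepsilon I}(y).$$

*Proof.* Let $M=\mu v\otimes v+\varepsilon I$ and $y=x+M\xi$ with $\xi\in\partial f(x)$. The pair $(t_\varepsilon,w_\varepsilon)=(\mu\langle v,\xi\rangle,\varepsilon\xi)$ satisfies the optimality condition for minimizing
$$f(y-tv-w)+\frac{t^2}{2\mu}+\frac{\|w\|^2}{2\varepsilon},$$
and $l_M(y)$ is the sum of the last two terms at this pair.

Put $j(t)=f(y-tv)$ and $t_0=\operatorname{prox}_{\mu j}(0)$. The minimum above is at most $m=j(t_0)+t_0^2/(2\mu)$. Since $f$ has an affine minorant, $t_\varepsilon$ and $\|w_\varepsilon\|^2/(2\varepsilon)$ stay bounded as $\varepsilon\downarrow0$. If they tend to $t$ and $c$ along a sequence, lower semicontinuity gives $j(t)+t^2/(2\mu)+c\le m$. Thus $t=t_0$ and $c=0$. It follows that $l_M(y)\to t_0^2/(2\mu)$, and Lemma 2.1(iii) finishes the proof. □

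The next lemma contains the geometric part of the classification. It is in the spirit of the characterizations of ellipses collected in [1], although we use none of them.

**Lemma 2.4.** *Let $f\in\Gamma_0(\mathbb R^2)$ satisfy $f(0)=\min f=0$, and let $s_v^2$ be convex on $\operatorname{dom}f$ for every $v$. Suppose that $\Omega=\operatorname{int}\operatorname{dom}f$ is nonempty, that $f$ takes a finite positive value, and that $f$ vanishes identically on no line through $0$. Then $f=\varphi_k\circ\gamma$ for a profile $k$ and a norm $\gamma$ induced by an inner product.*

*Proof.* Put $Z=\arg\min f$ and $Z_v=\{x\in\operatorname{dom}f:s_v(x)=0\}$. Each $Z_v$ is convex and contains $Z$.

**Step 1: $f$ is $C^1$ on $\Omega$, and $\nabla f$ is locally Lipschitz on $\Omega\setminus Z$.** On $\Omega$ the functions $s_v^2$ are finite and convex, hence locally Lipschitz. So every limit $\xi$ of gradients at points tending to $x\in\Omega$ satisfies $|\langle\xi,v\rangle|=s_v(x)$ for all $v$. Two such limits are therefore equal or opposite. If $\xi$ and $-\xi$ both occur, then $0\in\partial f(x)$, all $s_v(x)$ vanish, and $\xi=0$.

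By Lemma 2.1(iv), $\partial f$ is single-valued on $\Omega$, so $f$ is $C^1$ there. At $x\in\Omega\setminus Z$, choose a basis of vectors $v$ with $\langle\nabla f(x),v\rangle>0$. For these, $\langle\nabla f,v\rangle=\sqrt{s_v^2}$ is Lipschitz near $x$.

**Step 2: $Z=\{0\}$.** Suppose that $0\ne z\in Z$. The open set $\Omega\setminus Z$ is nonempty, because $f$ is lower semicontinuous and takes a finite positive value. Let $x\in U=\Omega\setminus(Z\cup\mathbb Rz)$ and $0\ne v\perp\nabla f(x)$. The triangle with vertices $0,z,x$ lies in $Z_v$. Thus each value of the continuous map $x\mapsto\mathbb R\nabla f(x)$ on $U$ is taken on a set with nonempty interior. This map therefore has countably many values and is locally constant on $U$. By continuity across $\mathbb Rz$, it is locally constant on $\Omega\setminus Z$.

Fix $x\in\Omega\setminus Z$, and put $a=\nabla f(x)$ and $\ell=x+a^\perp$. At any point of $\ell\cap\Omega$ where $f=f(x)$, the vector $a$ is a subgradient and hence the gradient. These points form a closed subset of the interval $\ell\cap\Omega$, and by local constancy also an open one. So $f=f(x)$ and $\nabla f=a$ throughout $\ell\cap\Omega$.

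By Lemma 2.1(ii) and the hypotheses, $\ell\not\subset\Omega$. Let $b\notin\Omega$ be an endpoint of $\ell\cap\Omega$, so that $a\in\partial f(b)$. Choose $\varepsilon>0$ with $x+\varepsilon a\in\Omega$, and put $v=x+\varepsilon a-b$. For $t>0$ we have $f(b+tv)\ge f(b)$. Also $b-tv\notin\operatorname{dom}f$, since otherwise $b\in\Omega$. Hence $s_v(b)=0$. But $s_v=\varepsilon\|a\|^2>0$ on $(b,x]$, which contradicts the convexity of $s_v^2$.

**Step 3: $0\in\Omega$, and $Z_v$ lies in a line for each $v\ne0$.** By Step 2 the sublevel sets are compact. So every line parallel to $v$ that meets $\operatorname{dom}f$ meets $Z_v$. Moreover, $Z_v\cap\mathbb Rv=\{0\}$.

Suppose that $\operatorname{dom}f$ has points strictly on both sides of $\mathbb Rv$. Then so does $Z_v$, and every segment joining two such points of $Z_v$ passes through $0$. Hence $Z_v$ lies in a line $L_v\ne\mathbb Rv$ through $0$, and has points on both sides of $0$.

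Assume that $0\notin\Omega$, and let $L$ be a supporting line of $\operatorname{dom}f$ at $0$. The preceding paragraph applies to any $v\in\Omega$ and forces $L_v=L$. Thus $L\cap\operatorname{dom}f$ has points on both sides of $0$. The paragraph then applies to every $v\notin L$, again with $L_v=L$. Take $0\neq x_0\in L\cap\operatorname{dom}f$. For every $y\in\Omega$, the minimizer of $f$ on the line through $x_0$ and $y$ must be $x_0$, so $f(y)\ge f(x_0)>0$. This is impossible, since $ty\in\Omega$ and $f(ty)\le tf(y)$ for $0<t\le1$.

Therefore $0\in\Omega$, the line $L_v$ exists for all $v\ne0$, and

$$f(x+tv)\ge f(x)\qquad(x\in L_v,\ t\in\mathbb R). \tag{2.4}$$

**Step 4: $f$ is a function of a norm.** Choose $c>0$ with $K=\{f\le c\}\subset\Omega$. The gauge $\gamma$ of $K$ is $C^1$ away from $0$. If $y\ne0$ and $0\ne w\perp\nabla\gamma(y)$, then $y/\gamma(y)\in Z_w$, so $L_w=\mathbb Ry$. By (2.4), both $F=f$ and $F=f(-\,\cdot)$ satisfy $F(y+w)\ge F(y)$.

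Let $0<\gamma(y)<\gamma(y')$. Divide the angle between the rays through $y$ and $y'$ into $n$ equal parts. Starting at $y$, pass from each ray to the next along the tangent to the level curve of $\gamma$. No move decreases $F$. Each has relative length $O(1/n)$ and multiplies $\gamma$ by $1+o(1/n)$, uniformly, because $\nabla\gamma$ is uniformly continuous near $\partial K$. For large $n$ we arrive at $\tau y'$ with $0<\tau<1$. Hence $F(y)\le F(\tau y')\le F(y')$.

By lower semicontinuity this inequality extends to $\gamma(y)=\gamma(y')$. So $f$ and $f(-\,\cdot)$ are nondecreasing functions of $\gamma$. In particular $-K$ is a dilate of $K$, and comparing areas gives $K=-K$. Thus $\gamma$ is a norm and $f=\varphi\circ\gamma$. We have $\Omega=\{\gamma<R\}$ for some $R\le\infty$, and $\varphi'>0$ on $(0,R)$.

**Step 5: the profile.** Put $k(r)=(r/\varphi'(r))^2$ for $0<r<R$. On $\Omega\setminus\{0\}$,
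$$\nabla\gamma(x)=\frac{\gamma(x)\nabla f(x)}{\langle\nabla f(x),x\rangle}.$$
By Step 1 and homogeneity, $\nabla\gamma$ is locally Lipschitz away from $0$. It is not constant, so by Rademacher's theorem and homogeneity it has a nonzero derivative $T$ at some $x_0\in\partial K$.

Homogeneity gives $Tx_0=0$, and differentiating $\langle\nabla\gamma(x),x\rangle=\gamma(x)$ gives $T^*x_0=0$. Hence $\kappa=\langle Tv,v\rangle\ne0$ for a nonzero tangent vector $v$ at $x_0$. For $0<|r|<R$ and $t\in\mathbb R$ we obtain
$$\lim_{\varepsilon\to0}\varepsilon^{-2}s_v(rx_0+\varepsilon tv)^2=\kappa^2\,\frac{t^2}{k(|r|)} .$$
So $t^2/k(|r|)$ satisfies the convexity inequality in $(r,t)$ whenever the three values of $r$ involved are nonzero.

Apply this to the points $(r_i,k(|r_i|))$, $i=0,1$, and a convex combination $(\bar r,\bar k)$ of them with $\bar r\ne0$. The result is $\bar k^2/k(|\bar r|)\le\bar k$, that is, $k(|\bar r|)\ge\bar k$. Taking $r_0,r_1>0$ shows that $k$ is concave. Taking $r_0=-r_1$ shows that it is nonincreasing. Thus $k$ has a finite positive limit at $0$ and extends to a profile. We have $\varphi=\varphi_k$, where the value at a finite $R$ is determined by convexity and lower semicontinuity.

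**Step 6: the norm is Euclidean.** Let $J=\nabla(\gamma^2/2)$. As $t\downarrow0$, $\nabla f(tx)/t\to J(x)/\sqrt{k(0)}$. Hence, for $v\ne0$, the function $u=\langle J(\cdot),v\rangle$ has a convex square on $\mathbb R^2$. It vanishes on $L_v$ by (2.4). By Lemma 2.1(ii), $u^2$ is constant on each line parallel to $L_v$, and by continuity so is $u$. Therefore
$$u(x+tv)=u(tv)=t\,u(v)\qquad(x\in L_v,\ t\in\mathbb R).$$
So $u$ is linear for every $v$. Hence $J$ is linear and $\gamma^2$ is a quadratic form. □

## 3. Main Results

We treat convexity first, then weak lower semicontinuity, and finally the case of a single inner product.

**Theorem 3.1.** *For $f\in\Gamma_0(H)$ the following are equivalent:*

(C1) *$l_M$ is convex for every $M\in\mathcal P$;*

(C2) *$s_v^2$ is convex on $\operatorname{dom}f$ for every $v\in H$.*

*Proof.* By Lemma 2.3, (C1) implies (C2).

Assume (C2), and let $y_\pm=x_\pm+M\xi_\pm$ with $\xi_\pm\in\partial f(x_\pm)$. Put $x=(x_++x_-)/2$ and write $\xi_\pm=\xi\pm w$. For every $v$,
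$$s_v(x)^2\le\tfrac12\langle\xi_+,v\rangle^2+\tfrac12\langle\xi_-,v\rangle^2=\langle\xi,v\rangle^2+\langle w,v\rangle^2=\sigma(v)^2,$$
where $\sigma$ is the support function of the compact symmetric set $E=\{a\xi+bw:a^2+b^2\le1\}$.

Taking $t=1$ in (2.2) gives $f(x)\le f(x+v)+\sigma(v)$ for all $v$. By the sum rule, $\partial f(x)$ meets $E$. Lemma 2.2 now gives
$$2\,l_M\!\left(\frac{y_++y_-}2\right)\le\|\xi\|_M^2+\|w\|_M^2=l_M(y_+)+l_M(y_-).$$
Since $l_M$ is continuous, it is convex. □

The functions in a solvable problem (1.1) attain their minima. After a translation and the addition of a constant, we may take the minimum to be $f(0)=0$.

**Theorem 3.2.** *Let $f\in\Gamma_0(H)$ satisfy $f(0)=\min f=0$. Then $l_M$ is convex for every $M\in\mathcal P$ if and only if $f$ has one of the following forms:*

(a) *$f=\delta_C$, the indicator function of a closed convex set;*

(b) *$f(x)=j(\langle a,x\rangle)+\delta_V(x)$, where $V$ is a closed subspace, $a\in V$ is a unit vector, $j\in\Gamma_0(\mathbb R)$, and $t\mapsto\operatorname{dist}(0,\partial j(t))^2$ is convex;*

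(c) *$f(x)=\varphi_k\big(\sqrt{q(x)}\big)$, where $k$ is a profile and $q$ is a closed quadratic form.*

*In particular, if such a function is finite everywhere, it is a quadratic form or a function of one linear form.*

*Proof.* For sufficiency we check (C2). In case (a), $s_v=0$ on $C$. In case (b), $s_v=0$ if $v\notin V$ or $\langle a,v\rangle=0$. For all other $v$,
$$s_v(x)=|\langle a,v\rangle|\operatorname{dist}\big(0,\partial j(\langle a,x\rangle)\big).$$
In case (c), $s_v=0$ if $v\notin\operatorname{dom}q$. For $v\in\operatorname{dom}q$, differentiation along $x+\mathbb Rv$ gives

$$s_v(x)^2=\frac{q(x,v)^2}{k\big(\sqrt{q(x)}\big)}. \tag{3.1}$$

With the conventions $0/0=0$ and $c/0=+\infty$ for $c>0$, this also holds when $\sqrt{q(x)}=R<\infty$. Indeed, such an $x$ minimizes $f$ on the line if $q(x,v)=0$, and otherwise one takes the one-sided derivative into the domain.

The function $(\alpha,\beta)\mapsto\alpha^2/\beta$ is convex on $\mathbb R\times[0,\infty)$ and nonincreasing in $\beta$. Since $q(\cdot,v)$ is linear and $k\circ\sqrt q$ is concave, (3.1) is convex.

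For necessity, assume (C2) and suppose that (a) fails, so that $f$ takes a finite positive value. The set
$$N=\{w: f(tw)=0\text{ for all }t\in\mathbb R\}$$
is a closed subspace, and $f$ is invariant under translations by $N$. Let $f_0$ be the restriction of $f$ to $N^\perp$, and let $X\ne\{0\}$ be the linear span of $\operatorname{dom}f_0$. Condition (C2) passes to restrictions, because $s_v(x)$ depends only on the values of $f$ on $x+\mathbb Rv$.

**Case 1:** $X=\mathbb Ra$ with $\|a\|=1$. Then (b) holds with $V=N+\mathbb Ra$ and $j(t)=f(ta)$, by (C2) with $v=a$.

**Case 2:** $\dim X\ge2$. Fix $e$ with $0<f_0(e)<\infty$. Lemma 2.4 applies in the plane spanned by $e$ and any $x\in\operatorname{dom}f_0\setminus\mathbb Re$. These planes cover $\operatorname{dom}f_0$. So $f_0$ is even and positive away from $0$, and $X=\bigcup_{t>0}t\operatorname{dom}f_0$. Lemma 2.4 therefore applies in *every* two-dimensional subspace of $X$.

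Let $\gamma$ be the gauge of the closed convex set $K=\{f_0\le f_0(e)\}$. It is lower semicontinuous on $N^\perp$ and finite exactly on $X$. Each two-dimensional subspace of $X$ meets $K$ in a solid ellipse centered at $0$. Hence $\gamma$ is a norm on $X$ satisfying the parallelogram law, and $\gamma^2$ is a closed quadratic form.

On a two-dimensional subspace containing $e$, Lemma 2.4 gives $f_0(x)=f_0(\gamma(x)e)$. It also shows that $r\mapsto f_0(re)$ has the form (2.3), since this form is preserved when the variable is rescaled. Thus (c) holds with $q(x)=\gamma(P_{N^\perp}x)^2$.

Finally, let $f$ be finite everywhere. In (a) we have $f=0$, and in (b) we have $V=H$. In (c), either $q=0$ or $R=\infty$, and in both cases $f$ is a quadratic form. □

**Theorem 3.3.** *For $f\in\Gamma_0(H)$ the following are equivalent:*

(W1) *$l_M$ is weakly lower semicontinuous for every $M\in\mathcal P$;*

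(W2) *whenever $\xi_n\in\partial f(x_n)$, $x_n\rightharpoonup x$ and $\xi_n\rightharpoonup\xi$, there is $a\in[-1,1]$ with $a\xi\in\partial f(x)$.*

*Proof.* Assume (W2), and let $y_n=x_n+M\xi_n\rightharpoonup y$ with $\xi_n\in\partial f(x_n)$. We may suppose that $l_M(y_n)$ has a finite limit and that $\xi_n\rightharpoonup\xi$. Then $x_n\rightharpoonup x=y-M\xi$. By (W2) and Lemma 2.2 with $w=0$,
$$2\,l_M(y)\le\|\xi\|_M^2\le\lim_n\|\xi_n\|_M^2=2\lim_n l_M(y_n).$$

Conversely, assume (W1) and take sequences as in (W2). For $M\in\mathcal P$ and $\mu>0$, write $x+\mu M\xi=z_\mu+\mu M\zeta_\mu$ with $\zeta_\mu\in\partial f(z_\mu)$. Since $x_n+\mu M\xi_n\rightharpoonup x+\mu M\xi$, weak lower semicontinuity of $l_{\mu M}$ gives
$$\|\zeta_\mu\|_M^2\le\liminf_n\|\xi_n\|_M^2 .$$
Hence $z_\mu\to x$ as $\mu\downarrow0$, and $\zeta_\mu$ has a weak cluster point in $\partial f(x)$ obeying the same bound. In particular $\partial f(x)\ne\emptyset$.

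Choosing $M=v\otimes v+\varepsilon I$ and letting $\varepsilon\downarrow0$, we obtain
$$\inf_{\eta\in\partial f(x)}|\langle\eta,v\rangle|\le|\langle\xi,v\rangle|\qquad(v\in H).$$
If the closed convex set $\partial f(x)$ missed the segment $[-\xi,\xi]$, strict separation would contradict this inequality. □

In Theorems 3.1 and 3.3, necessity used only operators $\varepsilon I+\mu v\otimes v$. A failure in some equivalent inner product therefore occurs already in a metric of the rank-one type used in proximal quasi-Newton methods [4].

**Theorem 3.4.**

(i) *Let $f:H\to\mathbb R$ be convex and continuous, with $\sup_{\|x\|\le r}f(x)=o(r^2)$ as $r\to\infty$. Then* (W1) *holds if and only if $f$ is weakly continuous.*

(ii) *Let $j\in\Gamma_0(\mathbb R^d)$. Then* (W1) *holds for $I_j$ if and only if $j$ is constant on its domain, or $j$ is a polynomial of degree at most two on an affine subspace and $+\infty$ elsewhere.*

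*Proof.* (i) Suppose that $f$ is weakly continuous, and take sequences as in (W2). Passing to the limit in $f(x_n+v)\ge f(x_n)+\langle\xi_n,v\rangle$ gives $\xi\in\partial f(x)$.

Now suppose that (W2) holds and $f$ is not weakly continuous. Since $f$ is weakly lower semicontinuous, there are $e_n\rightharpoonup0$, $y_0\in H$ and $c>0$ such that the functions
$$\psi(y)=\limsup_n f(y+e_n),\qquad \Delta=\psi-f$$
satisfy $\Delta(y_0)>c$. The function $\psi$ is an analogue of the types of Krivine and Maurey [8]. It is finite and convex. Since $f$ is bounded on bounded sets, so is $\partial f$.

Given $y$, choose a subsequence that realizes the upper limit and along which subgradients of $f$ at $y+e_n$ converge weakly, say to $\xi(y)$. The subgradient inequality gives $\xi(y)\in\partial\psi(y)$. By (W2), $a(y)\xi(y)\in\partial f(y)$ for some $a(y)\in[-1,1]$. For any $e$ and almost every $t>0$, monotonicity of $\partial\psi$ yields
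$$\frac d{dt}\Delta(y+te)=\big(1-a(y+te)\big)\langle\xi(y+te),e\rangle\ge-2|\langle\xi(y),e\rangle| .$$
Integrating over $[0,1]$ with $e=e_n$, we find

$$\liminf_n\Delta(y+e_n)\ge\Delta(y). \tag{3.2}$$

Let $C=1+\sup_n\|e_n\|^2$, and suppose that $\Delta(y_m)>c$. By (3.2), the definition of $\psi$ and the weak convergence of $e_n$, we can choose $n$ so that $y_{m+1}=y_m+e_n$ satisfies
$$\Delta(y_{m+1})>c,\qquad f(y_{m+1})\ge f(y_m)+c,\qquad\|y_{m+1}\|^2\le\|y_m\|^2+C.$$
Then $f(y_m)\ge f(y_0)+cm$ while $\|y_m\|^2\le\|y_0\|^2+Cm$. This contradicts the growth assumption.

(ii) If $j$ is constant on its domain, (W2) holds with $a=0$. In the quadratic case the graph of $\partial I_j$ is a closed affine subspace, so (W2) holds with $a=1$.

For the converse we use the classical oscillation argument of the calculus of variations [7]. Assume (W2), and let $j$ be nonconstant on its domain. Some point $x^0$ in the relative interior of $\operatorname{dom}j$ is not a minimizer. Let $\xi^0\ne0$ be the subgradient of least norm there.

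Given two points of the graph of $\partial j$, let $(u_n,\eta_n)$ alternate between them on $2n$ equal subintervals of $(\frac12,1)$, and let it equal $(x^0,\xi^0)$ on $(0,\frac12)$. The weak limit equals the midpoint of the two points on $(\frac12,1)$. The number $a$ supplied by (W2) satisfies $a\xi^0\in\partial j(x^0)$. Minimality gives $|a|=1$, and $a=-1$ would give $0\in\partial j(x^0)$. Hence $a=1$, and the midpoint belongs to the graph.

The graph is closed, so it is convex. It is then affine, as in [3]: differences of points of its affine hull are nonnegative multiples of differences of its own points, so the hull is monotone and maximality applies. Thus $\operatorname{dom}j$ is an affine subspace on which $j$ has an affine gradient. □

**Theorem 3.5.** *Let $S$ be any relatively closed subset of $(0,\infty)$. There is a strongly convex $C^\infty$ function $f$ on $\mathbb R^2$, with Lipschitz gradient, for which the following are equivalent:*

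(i) *$\lambda\in S$;*

(ii) *$\frac12\|I-\operatorname{prox}_{\lambda f}\|^2$ is convex on $\mathbb R^2$;*

(iii) *$\frac12\|I-\operatorname{prox}_{\lambda I_f}\|^2$ is weakly lower semicontinuous on $L^2((0,1);\mathbb R^2)$.*

*Proof.* By Lemma 2.1(v), the residual in (iii) is the integral of the residual in (ii). If the latter is convex, the former is convex and continuous, so (iii) holds. Otherwise the midpoint inequality fails for two points, and functions oscillating between them violate (iii). It remains to construct $f$ so that (i) and (ii) are equivalent.

We take $f=\Phi^*$, where $\Phi$ is smooth and $\frac12I\le\nabla^2\Phi\le\frac52I$. Such an $f$ has the stated regularity. If $y=\nabla\Phi(p)+\lambda p$, the residual at $y$ is $\lambda^2\|p\|^2/2$.

Put $W=(\nabla^2\Phi(p)+\lambda I)^{-1}$. When $y$ moves with constant velocity and $b=\dot p$, we have $\ddot p=-W\nabla^3\Phi(p)[b,b]$. Hence
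$$\frac{d^2}{dt^2}\frac{\|p\|^2}2=\|b\|^2-\nabla^3\Phi(p)[b,b,Wp].$$
So (ii) is equivalent to

$$\nabla^3\Phi(p)[b,b,Wp]\le1\qquad(p\in\mathbb R^2,\ \|b\|=1). \tag{3.3}$$

Write $(0,\infty)\setminus S$ as a countable union of compact intervals $J_i$, $i\ge1$. We set
$$\Phi(p)=\tfrac12p_1^2+p_2^2+\sum_i\Phi_i(p),$$
where $\Phi_i$ is supported within distance $\frac12$ of $P_i=(i,i)$. These supports are disjoint and locally finite, and (3.3) holds trivially outside them.

Fix $i$. Choose $0<\alpha<\beta$ with $J_i\subset(\alpha,\beta)$ and $[\alpha,\beta]\cap S=\emptyset$. Define $Q$ and its partial fraction coefficients by
$$Q(\lambda)=1-\frac{(\lambda-\alpha)(\lambda-\beta)}{(\lambda+1)(\lambda+2)}=\frac{c_1}{\lambda+1}+\frac{c_2}{\lambda+2}.$$
The function $Q$ is bounded on $[0,\infty)$, with $Q(0)<1$ and $Q(\infty)=0$. So there is $\theta\in(0,\frac12)$ such that $Q\ge1+\theta$ on $J_i$ and $Q\le1-\theta$ on $S$.

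Choose $\delta>0$ with $\delta\sup_{\lambda\ge0}|Q(\lambda)|\le\frac12$. Let $\Theta$ be smooth and periodic, with $-\delta\le\Theta'''\le1$ and $\Theta'''(0)=1$. It is obtained by taking mean-zero antiderivatives of a suitable mean-zero periodic function. Let $\nu\ne0$ solve $i\|\nu\|^2\nu=(c_1,c_2)$. Let $\chi$ be a smooth cutoff with $0\le\chi\le1$ and $\chi(P_i)=1$, supported within distance $r<\frac12$ of $P_i$. Put
$$\Phi_i(p)=\varepsilon^3\chi(p)\,\Theta\big(\langle\nu,p-P_i\rangle/\varepsilon\big).$$

Then $\nabla^2\Phi_i=O_r(\varepsilon)$. On the support of $\chi$, uniformly in $\lambda>0$ and unit vectors $b$,
$$\nabla^3\Phi(p)[b,b,Wp]=\tau\,Q(\lambda)+O(r)+O_r(\varepsilon),\qquad \tau=\chi\,\Theta'''\,\frac{\langle\nu,b\rangle^2}{\|\nu\|^2}\in[-\delta,1].$$
Choose first $r$ and then $\varepsilon$ so that the error is less than $\theta$ and $\|\nabla^2\Phi_i\|\le\frac12$.

For $\lambda\in S$ we have $\tau Q(\lambda)\le1-\theta$, so (3.3) holds on this support. For $\lambda\in J_i$ it fails at $p=P_i$ and $b=\nu/\|\nu\|$, where $\tau=1$. Thus (3.3) holds exactly for $\lambda\in S$. □

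**Remark 3.6.** Dimension two is the least possible in Theorem 3.5. On $\mathbb R$ the residual is $\frac{\lambda^2}2(f_\lambda')^2$, where $f_\lambda$ is the Moreau envelope. If it is convex, then $f_\lambda$ satisfies (C2). Theorem 3.1 and the identity $(f_\lambda)_\mu=f_{\lambda+\mu}$ then give convexity for every larger parameter.

## 4. Examples

We illustrate the theorems with standard functions, including the two used in the experiments of [10].

**Example 4.1.** Let $f(u)=\int_0^1|u|$ on $L^2(0,1)$ and $\lambda=1$. Then
$$l(u)=\tfrac12\int_0^1\min\{|u|,1\}^2 .$$
Let $u_n$ alternate between $0$ and $2$ on $2n$ equal intervals. Then $u_n\rightharpoonup1$, but $l(u_n)=\frac14<\frac12=l(1)$. Weak lower semicontinuity thus fails in the standard inner product.

**Example 4.2.** Let $H$ be infinite-dimensional, and let $f=\varphi(\|\cdot\|)$ be one of the functions in Table 1. Put $k(r)=(r/\varphi'(r))^2$, whether or not this is a profile. At a nonzero point of $\operatorname{dom}\partial f$, the only subgradient is $x/\sqrt{k(\|x\|)}$.

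In (W2) the case $x=0$ is trivial. For $x\ne0$ we may assume that $\|x_n\|\to r\ge\|x\|$, with $r<1$ in the last two rows, and every such $r$ occurs. Then $a=\sqrt{k(r)/k(\|x\|)}$. So (W1) holds exactly when $k$ is nonincreasing. By Theorem 3.2, (C1) holds exactly when $k$ is also concave.

**Table 1.** Radial functions on an infinite-dimensional Hilbert space

| $\varphi(r)$ | $k(r)$ | All $l_M$ weakly l.s.c. | All $l_M$ convex |
|---|---|---|---|
| $r^p/p$, $1\le p<2$ | $r^{4-2p}$ | no | no |
| $r^2/2$ | $1$ | yes | yes |
| $r^p/p$, $p>2$ | $r^{4-2p}$ | yes | no |
| $-\log(1-r^2)$, $r<1$ | $(1-r^2)^2/4$ | yes | no |
| $1-\sqrt{1-r^2}$, $r\le1$ | $1-r^2$ | yes | yes |

The first row includes the function $f=\|\cdot\|$ of [10]. More generally, Theorem 3.4(i) shows that no equivalent norm on $H$ satisfies (W1), and that $\|Bx-b\|$ satisfies it exactly when the bounded operator $B$ is compact. The second row shows that $o(r^2)$ cannot be replaced by $O(r^2)$ in that theorem.

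**Example 4.3.** The other function used in [10] is $g(x)=-\sum_{i=1}^5\log x_i$. In the standard inner product its residual is
$$\tfrac18\sum_{i=1}^5\Big(\sqrt{x_i^2+4\lambda}-x_i\Big)^2,$$
which is convex for every $\lambda$. For $v=(1,-1,0,0,0)$, however, $s_v(x)^2=(1/x_1-1/x_2)^2$. At $x=(1,t,1,1,1)$ with $t=1,3,5$, this takes the values $0$, $\frac49$ and $\frac{16}{25}$. Since $\frac49>\frac8{25}$, condition (C2) fails. Some invertible change of variables therefore makes the residual nonconvex.

**Example 4.4.** Let $f(x)=-\sqrt{x_2-x_1^2}$ on $\{x\in\mathbb R^2:x_2\ge x_1^2\}$. With the conventions of (3.1),
$$s_v(x)^2=\frac{(v_2-2x_1v_1)^2}{4(x_2-x_1^2)},$$
which is convex. By Theorem 3.1, every $l_M$ is convex. Yet $f$ has no minimizer and is not a function of one linear form. So the assumption that the minimum is attained cannot be dropped from Theorem 3.2. Without it the criterion (C2) remains valid, but we do not give a list.
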